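# Prediction-Powered Confidence Sets of Optimal Size for Convex Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-powered inference combines a few labels with many machine-learning predictions to give a confidence set for the minimizer of a convex risk. Its main theorem assumes nondegeneracy and does not bound the size of the set. We construct a set with finite-sample coverage for every Lipschitz convex loss, allowing kinks, point masses and convex constraints. With $n$ labels, $N$ unlabeled points and $p$ parameters, all its points have excess risk of order at most
$$\sigma/\sqrt n+T(p/n)+1/n+1/\sqrt N+p/N.$$
Here $\sigma$ is the root-mean-square error of the predicted gradient, and $T(q)$ is the prediction error carried by the worst-predicted fraction $q$ of the population. Neither needs to be known. A lower bound matches this rate up to a universal constant, for every distribution of prediction errors. In one family of examples the new set has excess risk $O(n^{-3/4})$, while any set containing a PPI++ estimate, however tuned, has excess risk $\Omega(n^{-1/2})$.

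## 1 Introduction

Suppose an analyst wants to fit a median regression to an outcome that is costly to measure. She has a small labeled sample and a model that predicts the outcome for everyone else. The outcome is discrete, the covariates are many, and the coefficients are constrained. How small a confidence set can she report with a finite-sample guarantee?

One option is Theorem 1 of Angelopoulos, Bates, Fannjiang, Jordan and Zrnic [1]. It corrects the predicted gradient by its average error, called the rectifier, and keeps the parameters at which the corrected gradient could be zero. Coverage requires *nondegeneracy*: the chosen subgradient must have mean zero at the minimizer. Point masses and constraints can violate this condition. Even when it holds, the set need not shrink (Proposition C.1).

A second option is to minimize a corrected loss and report a set around the minimizer, as in PPI++ [2]. This works well in regular problems of fixed dimension. In general, however, the corrected loss is nonconvex, and its fluctuations can cancel the benefit of accurate predictions (Proposition C.2).

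This paper gives a confidence set that needs no nondegeneracy and has the smallest possible size, up to a universal constant.

### 1.1 General principle

A convex loss is an average of its tangent planes plus a nonnegative remainder. The tangent part is affine, so its mean can be estimated with an error that does not depend on the dimension. The mean of the remainder is needed only up to a constant factor, and for a nonnegative variable that takes few samples. The usual rectifier has both signs and loses this advantage. We therefore proceed in three steps.

1. Choose the points of tangency using half of the data.
2. Lower the predicted remainder until its rectifier is nonnegative.
3. Use the other half of the data to keep the parameters at which the remainder is small enough for a minimizer.

### 1.2 Further preliminaries

We observe $Z_i=(X_i,Y_i)\sim P$ for $i\le n$ and $\widetilde X_i\sim P_X$ for $i\le N$, all independent, with $4\le n\le N$. The predictor $f$ is fixed and arbitrary. For a function $\varphi$ of $z=(x,y)$, write $\varphi^f(x)=\varphi(x,f(x))$ and $P\varphi=\int\varphi\,dP$. The letters $c,C$ and the symbol $\lesssim$ involve only universal constants.

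The parameter space $\Theta\subset\mathbb R^p$ is compact and convex, with Euclidean diameter $D$. Section 4.1 treats $\Theta=\mathbb R^p$. For every $z$, the loss $\theta\mapsto\ell_\theta(z)$ is convex and $G$-Lipschitz on an open convex set $U\supset\Theta$, and $G$ is known. The target $\theta^*$ is any minimizer over $\Theta$ of the risk $L(\theta)=P\ell_\theta$, assumed finite. We measure a set by its *excess-risk radius*
$$\operatorname{rad}(\mathcal C)=\sup_{\theta\in\mathcal C}L(\theta)-L(\theta^*).$$

Let $g_\theta$ be a measurable subgradient of $\ell_\theta$. Let $s(z)\le 2G$ be the Lipschitz constant on $U$ of $\theta\mapsto\ell_\theta(z)-\ell^f_\theta(x)$; it is observed at labeled points. Prediction quality enters through
$$\sigma^2=\operatorname*{ess\,sup}_{\theta\in U}P\|g_\theta-g^f_\theta\|^2,\qquad T(q)=\min_{\tau\ge0}\{q\tau+P(s-\tau)_+\}=\int_0^{\min(q,1)}s^\downarrow(u)\,du,$$
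where $s^\downarrow$ is the decreasing quantile function of $s(Z)$. Convex functions are differentiable almost everywhere, so $\sigma^2\le Ps^2$. Concavity of $T$ gives $T(kq)\le kT(q)$ for $k\ge1$.

### 1.3 Warmup: A nonnegative mean

Let $B\in[0,1]$ have a prediction $B^f\in[0,1]$ with $|B-B^f|\le\tau$, and let $N$ be very large. Suppose we need $\mathbb EB$ up to a constant factor. We allow failure probability $e^{-p}$, as is appropriate when $e^{p}$ parameter values are screened.

The usual rectifier averages $B-B^f$ and can have error of order $\tau\sqrt{p/n}$. Instead, impute $V=(B^f-\tau)_+$. Then $B-V\in[0,2\tau]$. The multiplicative Chernoff bound determines its mean up to a factor of two and an additive error of order $\tau p/n$. Since $V\ge0$, the same holds for $\mathbb EB$.

The general construction must also handle a continuum of parameters and errors with no known bound $\tau$.

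### 1.4 Related work

The closest result is Theorem 1 of [1]. Theorem 2 of that paper avoids nondegeneracy, but it compares each parameter with the imputed estimate, so its set need not shrink when predictions are biased. Later work improves asymptotic efficiency for regular problems of fixed dimension [2–4]. Finite-sample results include an analysis of PPI++ for means [5] and prediction-powered e-values [6]. Prediction-powered stochastic gradients have been studied for smooth optimization [7, 8]. We know of no earlier characterization of the optimal finite-sample size of prediction-powered sets for general convex losses.

Without predictions, Takatsu and Kuchibhotla [9] obtain confidence sets for irregular problems by sample splitting, and Guigues [10] obtains them under uniform convexity.

Several of our ingredients are borrowed:

- Carmon, Livni and Yehudayoff [11] split a loss into an affine part and a nonnegative part to prove the rate $\widetilde O(p/n+1/\sqrt n)$ for empirical risk minimizers. They expand at the unknown minimizer.
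- Averaged tangent planes along a gradient path come from the validation analysis of Lan, Nemirovski and Shapiro [12].
- We use inverse probability weighting [13], adaptive step sizes [14], restarts [15] and the Pasch–Hausdorff envelope [16].
- The hard examples adapt constructions of Feldman [17] and of Tian and Royset [18].

The contributions here are the nonnegative rectifier, the confidence set built from it, and the matching bounds in terms of the distribution of prediction errors.

## 2 Main theory: Convex estimation without nondegeneracy

We first describe one round of the procedure. Rescale $\theta$ and $\ell$ so that $D=G=1$. Put $m=\lfloor n/2\rfloor$, $M=\lfloor N/2\rfloor$ and $t=\log(6/\alpha)$.

**Splitting the risk.** Choose $\eta\in(0,1/m]$ so that the $2\eta$-neighborhood of $\Theta$ lies in $U$. Let $h_\theta(z)$ be the average of the loss over the ball of radius $\eta$ about $\theta$. Then $h$ is convex, $1$-Lipschitz and continuously differentiable, and $\nabla h_\theta$ is the corresponding average of $g$. Write $H(\theta)=Ph_\theta$ and $d_\theta=\nabla h_\theta-\nabla h^f_\theta$. Jensen's inequality and the Lipschitz bounds give
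$$L\le H\le L+\eta,\qquad \|d_\theta\|\le s\le2,\qquad P\|d_\theta\|^2\le\sigma^2.\tag{1}$$

Given *anchors* $\theta_1,\dots,\theta_M\in\Theta$, define
$$\gamma_\theta=\frac1M\sum_j\langle\nabla h_{\theta_j},\theta_j-\theta\rangle,\qquad b_\theta=h_\theta-\frac1M\sum_jh_{\theta_j}+\gamma_\theta .$$
The function $\gamma_\theta$ is affine in $\theta$, and $b_\theta\ge0$ by convexity. Their means $\Gamma(\theta)=P\gamma_\theta$ and $\beta(\theta)=Pb_\theta$ satisfy
$$H(\theta)-\frac1M\sum_jH(\theta_j)=\beta(\theta)-\Gamma(\theta).\tag{2}$$
Thus every minimizer of $L$ obeys $\beta(\theta^*)\le\Gamma(\theta^*)+\eta$. This inequality replaces nondegeneracy.

**Defining the rectifier.** For $\tau\in[0,2]$, let
$$a_\theta(x)=\min\Big\{2\tau,\ \min_{\theta'\in\Theta}\big(b^f_{\theta'}(x)+2\tau\|\theta-\theta'\|\big)\Big\}.$$
Set $\chi(z)=\min\{1,\tau/s(z)\}$, with $\chi=1$ where $s=0$. Define
$$v_\theta=b^f_\theta-a_\theta,\qquad u_\theta=a_\theta+\chi\cdot(b_\theta-b^f_\theta).$$
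The imputed remainder $v_\theta$ requires no label, and $u_\theta$ is its rectifier.

**Lemma 1 (Nonnegative rectifier).** *As functions of $\theta$, $u_\theta$ is $4\tau$-Lipschitz with values in $[0,4\tau]$, and $v_\theta$ is $6$-Lipschitz with values in $[0,2]$. Moreover, $|b_\theta-u_\theta-v_\theta|\le2(s-\tau)_+$.*

**Prediction-powered confidence set.** Let $\widehat P$ average over $Z_{m+1},\dots,Z_{2m}$, and let $\widetilde P$ average over $\widetilde X_{M+1},\dots,\widetilde X_{2M}$. With $r=\frac1M\sum_j\|d_{\theta_j}\|$, put
$$\widehat\Gamma(\theta)=\widetilde P\gamma^f_\theta+\widehat P(\gamma_\theta-\gamma^f_\theta),\qquad \widehat\beta(\theta)=\widetilde Pv_\theta+\widehat Pu_\theta,$$
$$w=4\sqrt{\frac{t\,\widehat Pr^2}{m}}+3\sqrt{\frac tM}+8\widehat P(s-\tau)_++\frac{38t}{m}.$$
One round returns
$$\operatorname{conv}\{\theta\in\Theta:\ \widehat\beta(\theta)\le2\widehat\Gamma(\theta)+w\}.\tag{3}$$

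Algorithm 1 below chooses the anchors and $\tau$. Algorithm 2 repeats the round on shrinking sets. In the original units, the resulting rate is
$$\rho=\sigma\sqrt{\frac tn}+T\Big(\frac pn\Big)+G\Big(\frac tn+\sqrt{\frac tN}+\frac pN\Big).\tag{4}$$

**Theorem 1 (Convex estimation).** *Fix $\alpha\in(0,1)$, and let $\mathcal C_\alpha$ be the output of Algorithm 2. For every $P$, every $f$ and every minimizer $\theta^*$, the following hold together with probability at least $1-\alpha$:*

1. *$\theta^*\in\mathcal C_\alpha$.*
2. *$\operatorname{rad}(\mathcal C_\alpha)\le CD\min\{\rho,G\}$.*
3. *If $L(\theta)-L(\theta^*)\ge\mu\|\theta-\theta^*\|^\kappa$ on $\Theta$ for some $\mu>0$ and $\kappa>1$, then $\operatorname{diam}(\mathcal C_\alpha)\le C_\kappa(\rho/\mu)^{1/(\kappa-1)}$, where $C_\kappa$ depends only on $\kappa$.*

The algorithm is not given $\sigma$, $T$, $\mu$ or $\kappa$. Under quadratic growth, part 3 gives the parametric diameter $O(n^{-1/2})$ in fixed dimension.

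Every term of (4) is necessary. For a probability law $\nu$ on $[0,2G]$, let $\rho_\nu$ be (4) with $\sigma^2=\int s^2d\nu$ and with $T$ computed from $\nu$. If $s(Z)$ is stochastically dominated by $\nu$, then $\rho\le\rho_\nu$.

**Theorem 2 (Optimality).** *For every $p$, $G$ and $D$, there are a convex $G$-Lipschitz loss on a ball of diameter $D$ in $\mathbb R^p$ and a predictor with the following property. Let $\alpha\le1/16$, $4\le n\le N$ and $\nu$ be arbitrary. Let $\mathcal C$ be any confidence set, possibly randomized, with coverage at least $1-\alpha$ under every distribution that has a unique minimizer. Then for some $P$ under which $s(Z)$ is stochastically dominated by $\nu$,*
$$\Pr\big(\operatorname{rad}(\mathcal C)\ge cD\min\{\rho_\nu,G\}\big)\ge\tfrac12 .$$

One procedure is therefore minimax optimal up to a constant for all error distributions at once. No logarithmic factor separates the two bounds. Proofs are in Appendix B.

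### 2.1 Algorithms

**Algorithm 1 (One round).** If $\Theta$ has at most one point, return it. Otherwise rescale as above.

1. Put $\pi=m/(2M)$ and draw independent $c_1,\dots,c_M\sim\text{Bernoulli}(\pi)$. If $\sum_jc_j>m$, return $\Theta$.
2. Start at any $\theta_1\in\Theta$. For $j=1,\dots,M$, set
$$\hat g_j=\nabla h^f_{\theta_j}(\widetilde X_j)+\frac{c_j}{\pi}d_{\theta_j}(Z_{c_1+\dots+c_j}),\qquad S_j=\sum_{i\le j}\|\hat g_i\|^2,\qquad \theta_{j+1}=\Pi_\Theta\big(\theta_j-\hat g_j/\sqrt{S_j}\big).$$
Here $\Pi_\Theta$ is Euclidean projection. Omit the labeled term if $c_j=0$, and do not move if $S_j=0$.
3. Let $\tau$ be the $(p+1)$-th largest of $s(Z_1),\dots,s(Z_m)$, or $0$ if $p\ge m$.
4. Return the set (3).

**Proposition 1 (One round).** *Let $2\le n\le N$. The output of Algorithm 1 contains any given minimizer with probability at least $1-\alpha$. With probability at least $1-\alpha$, its radius is at most $CD\rho$.*

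**Algorithm 2 (Localization).** Put $K=\lfloor\log_2n\rfloor-1$ and $\Theta_{K+1}=\Theta$. For $j=K,\dots,1$, obtain $\Theta_j$ by running Algorithm 1 on $\Theta_{j+1}$ at level $\alpha2^{-j-1}$, using $\lfloor n2^{-j}\rfloor$ fresh labeled points and $\lfloor N2^{-j}\rfloor$ fresh unlabeled points. Return $\mathcal C_\alpha=\Theta_1$.

## 3 Applications

We evaluate the rate for two losses whose rectified versions can be nonconvex. Assume $\|x\|\le G$, and write $\rho'=G(t/n+\sqrt{t/N}+p/N)$.

### 3.1 Quantile regression with discrete outcomes

Apply the pinball loss to $y-\theta^\top x$, and let $\varepsilon=\Pr(Y\ne f(X))$. The gradient error is $x(\mathbb 1\{y\le\theta^\top x\}-\mathbb 1\{f(x)\le\theta^\top x\})$. Hence $s\le G\,\mathbb 1\{y\ne f(x)\}$, and
$$\rho\le G\big(\sqrt{\varepsilon t/n}+\min\{\varepsilon,p/n\}\big)+\rho'.$$
No density is needed, and the minimizer may be nonunique or lie on the boundary.

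### 3.2 Robust regression

Apply the Huber loss with threshold one to $y-\theta^\top x$. Its derivative is $1$-Lipschitz, so $s\le G|y-f(x)|$. If $|Y-f(X)|\le\varepsilon$ almost surely, then
$$\rho\le G\varepsilon\big(\sqrt{t/n}+p/n\big)+\rho'.$$
The dimension does not affect the order of this bound while $p\le\sqrt n$. In both examples, coverage holds whatever the value of $\varepsilon$.

## 4 Extensions

### 4.1 Unbounded parameter spaces

Let $\Theta=U=\mathbb R^p$, and suppose a minimizer exists. Set aside $n_0$ additional labeled points, with empirical average $P_0$. Put $\lambda=3G\sqrt{t/n_0}$ and
$$\mathcal S=\{\theta:\ P_0\ell_\theta\le P_0\ell_{\theta'}+\lambda\|\theta-\theta'\|\text{ for all }\theta'\}.$$
If $\mathcal S$ is bounded, run Algorithm 2 on its convex hull. Otherwise return $\mathcal S$.

**Corollary 1 (Unconstrained estimation).** *This set contains any given minimizer with probability at least $1-2\alpha$. Suppose the growth condition of Theorem 1 holds within distance $R$ of $\theta^*$, and that $\mu R^{\kappa-1}\ge CG(\sqrt{t/n_0}+(p+t)/n_0)$. Then the diameter bound of Theorem 1 holds with probability at least $1-2\alpha$.*

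### 4.2 Point estimate

Let $\bar\theta$ be the average of the anchors in Algorithm 1, or any point of $\Theta$ if the algorithm stops in step 1. Convexity and (6) below give, with probability at least $1-\alpha$,
$$L(\bar\theta)-L(\theta^*)\lesssim D\big(\sigma\sqrt{t/n}+Gt/n+G\sqrt{t/N}\big).$$
Point estimation thus avoids the terms $T(p/n)$ and $Gp/N$. By Theorem 2, confidence sets cannot.

## A Concentration inequalities

In this appendix $t\ge1$ is arbitrary, and $P_m$ averages $m$ independent draws from $P$.

**(Chernoff.)** Let $W_j\in[0,B]$ be a finite adapted sequence with conditional means $\mu_j$. Each of the inequalities
$$\textstyle\sum W_j\le2\sum\mu_j+Bt,\qquad \sum\mu_j\le2\sum W_j+2Bt$$
holds with probability at least $1-e^{-t}$. They follow from Markov's inequality and the conditional bounds $\mathbb Ee^{W_j/B}\le e^{2\mu_j/B}$ and $\mathbb Ee^{-W_j/B}\le e^{-\mu_j/(2B)}$.

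**(Bernstein [19, Chapter 2].)** If $|\varphi|\le B$, then with probability at least $1-e^{-t}$,
$$(P-P_m)\varphi\le\sqrt{2tP\varphi^2/m}+Bt/(3m).$$

**(Pinelis [20, Theorem 3.4].)** Suppose Euclidean martingale differences have norms at most $B$, and their conditional second moments sum to at most $V$. Then their sum has norm at most $\sqrt{2Vt}+Bt$ with probability at least $1-2e^{-t}$.

We also need a uniform bound, which follows from a localized chaining argument.

**Lemma A.1.** *Let $\Theta\subset\mathbb R^p$ be compact with diameter at most one. Let $\varphi_\theta(z)\in[0,B]$ be $B$-Lipschitz in $\theta$. With probability at least $1-e^{-t}$,*
$$P\varphi_\theta\le2P_m\varphi_\theta+CB(p+t)/m\quad\text{for all }\theta\in\Theta.$$

*Proof.* Take $B=1$. For each $k\ge0$, the volume bound covers $\Theta$ by at most $2^{(k+3)p}$ nonempty compact subsets of diameter at most $2^{-k}$. In each subset choose a minimizer of $\theta\mapsto P\varphi_\theta$. Let $\theta^{(k)}$ be the chosen point of a subset containing $\theta$. Then $\|\theta^{(k)}-\theta\|\le2^{-k}$ and $P\varphi_{\theta^{(k)}}\le P\varphi_\theta$.

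Write $\varphi_\theta=\sum_{k\ge0}\Delta_k$, where $\Delta_0=\varphi_{\theta^{(0)}}$ and $\Delta_k=\varphi_{\theta^{(k)}}-\varphi_{\theta^{(k-1)}}$. We have $|\Delta_k|\le3\cdot2^{-k}$. Nonnegativity gives $P|\Delta_k|\le2P\varphi_\theta$, so $P\Delta_k^2\le6\cdot2^{-k}P\varphi_\theta$.

There are at most $4^{(k+3)p}$ possible functions $\Delta_k$. Apply Bernstein's inequality to each with $t_k=t+3(k+3)p\le9(k+1)(p+t)$. The failure probabilities sum to at most $e^{-t}$. Outside these events, for all $\theta$,
$$(P-P_m)\varphi_\theta\le\sum_k\Big(\sqrt{\frac{12\cdot2^{-k}t_kP\varphi_\theta}{m}}+\frac{2^{-k}t_k}{m}\Big)\le\frac12P\varphi_\theta+C\frac{p+t}{m}.\qquad\blacksquare$$

## B Proofs

### B.1 Proof of Lemma 1

Both $b_\theta$ and $b^f_\theta$ lie in $[0,2]$ and are $2$-Lipschitz. Since $h-h^f$ is $s$-Lipschitz, the difference $b_\theta-b^f_\theta$ is $2s$-Lipschitz and bounded in absolute value by $2s$.

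It follows that $\phi_\theta=\chi\cdot(b^f_\theta-b_\theta)$ is $2\tau$-Lipschitz with $|\phi_\theta|\le2\tau$. Also $\phi_\theta\le\chi b^f_\theta\le b^f_\theta$, because $b_\theta,b^f_\theta\ge0$. For every $\theta'$, therefore,
$$\phi_\theta\le b^f_{\theta'}+2\tau\|\theta-\theta'\|,$$
and so $\phi_\theta\le a_\theta$.

By its definition, $a_\theta$ is $2\tau$-Lipschitz and $0\le a_\theta\le\min\{2\tau,b^f_\theta\}$. The claims about $u_\theta=a_\theta-\phi_\theta$ and $v_\theta$ follow. Finally, $b_\theta-u_\theta-v_\theta=(1-\chi)(b_\theta-b^f_\theta)$ and $(1-\chi)s=(s-\tau)_+$. ∎

### B.2 Proof of Proposition 1

Work with $D=G=1$, and put $\delta=P(s-\tau)_+$. Lemma 1 gives
$$|\beta(\theta)-Pu_\theta-Pv_\theta|\le2\delta.\tag{5}$$
We also have $|\gamma^f_\theta|\le1$ and $|\gamma_\theta-\gamma^f_\theta|\le r\le2$. By (1) and Jensen's inequality, $Pr^2\le\sigma^2$.

**Coverage.** Condition on the coins and the first halves of both samples. If the algorithm stops in step 1, it covers. Otherwise the anchors and $\tau$ are fixed. At $\theta=\theta^*$, each of the following fails with probability at most $e^{-t}=\alpha/6$:
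$$\widehat Pu_\theta\le2Pu_\theta+8t/m,\qquad \widetilde Pv_\theta\le2Pv_\theta+2t/M,$$
$$\delta\le2\widehat P(s-\tau)_++4t/m,\qquad Pr^2\le2\widehat Pr^2+8t/m,$$
$$(P-\widehat P)(\gamma_\theta-\gamma^f_\theta)\le\sqrt{2tPr^2/m}+t/m,\qquad (P-\widetilde P)\gamma^f_\theta\le\sqrt{2t/M}.$$
The first four are Chernoff bounds. The last two are the inequalities of Bernstein and Hoeffding.

Suppose all six hold. The first three, together with (5) and $\beta(\theta^*)\le\Gamma(\theta^*)+t/m$, give
$$\widehat\beta(\theta^*)\le2\beta(\theta^*)+4\delta+10t/m\le2\Gamma(\theta^*)+8\widehat P(s-\tau)_++28t/m.$$
The last three give
$$\Gamma(\theta^*)\le\widehat\Gamma(\theta^*)+2\sqrt{t\widehat Pr^2/m}+\sqrt{2t/M}+5t/m.$$
Hence $\widehat\beta(\theta^*)\le2\widehat\Gamma(\theta^*)+w$.

**Size.** Let $t'\ge t$, and set
$$\rho_0=\sigma\sqrt{t'/m}+\sqrt{t'/M}+t'/m,\qquad\rho_1=\rho_0+T(p/m)+p/M.$$
We show that the radius is $\lesssim\rho_1$ outside an event of probability $Ce^{-t'}$. This suffices: take $t'=t+\log C$, and use $m\ge n/3$ and $M\ge N/3$ to get $\rho_1\lesssim\rho$.

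The radius never exceeds one, so assume $m\ge6t'$. The number of heads is binomial with mean $m/2$. The algorithm therefore stops in step 1 with probability at most $e^{-m/6}\le e^{-t'}$.

*Step 1: the anchors.* For this step only, define the recursion for all coin outcomes by supplying extra independent labeled points when needed. Given the past, $\hat g_j$ has mean $\nabla H(\theta_j)$ and second moment at most $V=2+2\sigma^2/\pi$. Its norm is at most $3/\pi$. Note that $V/M=2/M+4\sigma^2/m$ and $1/(\pi M)=2/m$.

Projection is nonexpansive. So whenever $S_j>0$,
$$\langle\hat g_j,\theta_j-\theta\rangle\le\frac{\sqrt{S_j}}2\big(\|\theta_j-\theta\|^2-\|\theta_{j+1}-\theta\|^2\big)+\frac{\|\hat g_j\|^2}{2\sqrt{S_j}}.$$
Summing gives $\sum_j\langle\hat g_j,\theta_j-\theta\rangle\le\frac32\sqrt{S_M}$ for all $\theta\in\Theta$. The Chernoff bound gives $S_M\le2MV+9t'/\pi^2$, so $\sqrt{S_M}\lesssim M\rho_0$.

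With $\epsilon_j=\hat g_j-\nabla H(\theta_j)$,
$$M\Gamma(\theta)=\sum_j\langle\hat g_j,\theta_j-\theta\rangle-\sum_j\langle\epsilon_j,\theta_j-\theta_1\rangle-\Big\langle\sum_j\epsilon_j,\theta_1-\theta\Big\rangle.$$
Pinelis's inequality bounds each of the last two terms, uniformly in $\theta$, by $\sqrt{2MVt'}+4t'/\pi\lesssim M\rho_0$. Evaluating (2) at a minimizer of $H$ and using $\beta\ge0$, we obtain
$$\frac1M\sum_jH(\theta_j)-\min_\Theta H\le\sup_\theta\Gamma(\theta)\lesssim\rho_0.\tag{6}$$

*Step 2: the threshold.* Let $P'$ average over $Z_1,\dots,Z_m$. The chosen $\tau$ minimizes $p\tau/m+P'(s-\tau)_+$ over $\tau\ge0$. Compare it with the population minimizer and apply the Chernoff bound at that fixed point. This gives
$$p\tau/m+P'(s-\tau)_+\le2T(p/m)+2t'/m.$$
Lemma A.1 for the family $(s-2\vartheta)_+$, $\vartheta\in[0,1]$, gives $\delta\le2P'(s-\tau)_++Ct'/m$. Hence
$$p\tau/m+\delta\lesssim\rho_1.\tag{7}$$

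*Step 3: the second halves.* Condition as in the coverage proof. The function $\widehat\Gamma-\Gamma$ is affine. Its value at $\theta_1$ and its gradient are each a sum of two centered averages. Before centering, the unlabeled summands have norm at most $1$, and the labeled summands have norm at most $r$. Pinelis's inequality gives
$$\sup_\theta|\widehat\Gamma(\theta)-\Gamma(\theta)|\lesssim\rho_0.\tag{8}$$

The Chernoff bounds $\widehat Pr^2\le2\sigma^2+4t'/m$ and $\widehat P(s-\tau)_+\le2\delta+2t'/m$, with (7), give $w\lesssim\rho_1$.

Next apply Lemma A.1 to $u$ with $B=4\tau$ and to $v$ with $B=6$. By (5) and (7), for all $\theta$,
$$\beta(\theta)\le2\widehat\beta(\theta)+C\frac{\tau(p+t')}{m}+C\frac{p+t'}{M}+2\delta\le2\widehat\beta(\theta)+C\rho_1.\tag{9}$$

*Step 4: conclusion.* Suppose $\widehat\beta(\theta)\le2\widehat\Gamma(\theta)+w$. Then (6), (8) and (9) give $\beta(\theta)\lesssim\rho_1$. Since $\widehat\beta\ge0$, we also have $-\widehat\Gamma(\theta)\le w/2$, so $-\Gamma(\theta)\lesssim\rho_1$ by (8). Now (1), (2) and (6) give $L(\theta)-L(\theta^*)\lesssim\rho_1$. Convexity of $L$ extends this bound to the convex hull. ∎

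### B.3 Proof of Theorem 1

Round $j$ uses at least a fraction $2^{-j-1}$ of each sample, and its value of $t$ is at most $2^{j+1}t$. Its rate is therefore at most $4^{j+1}\rho$.

If $\theta^*\in\Theta_{j+1}$, then $\theta^*$ minimizes $L$ on that compact convex set. Apply Proposition 1 conditionally on the earlier rounds. With probability at least $1-\sum_j2\alpha2^{-j-1}\ge1-\alpha$, for every $j$,
$$\theta^*\in\Theta_j,\qquad\operatorname{rad}(\Theta_j)\le C4^j\rho\operatorname{diam}(\Theta_{j+1}).$$
Taking $j=1$ proves parts 1 and 2, since the radius is always at most $GD$.

For part 3, let $R_j=\max_{\theta\in\Theta_j}\|\theta-\theta^*\|$ and $z_j=R_j(\mu/\rho)^{1/(\kappa-1)}$. Growth gives $\mu R_j^\kappa\le C4^j\rho R_{j+1}$, that is, $z_j^\kappa\le C4^jz_{j+1}$.

We also have $\mu R_{K+1}^\kappa\le GR_{K+1}$ and $\rho\ge G/n\ge G2^{-K-2}$. Hence $z_{K+1}\le2^{(K+2)/(\kappa-1)}$. Iterating, with $C\ge1$,
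$$z_1\le2^{(K+2)\kappa^{-K}/(\kappa-1)}\prod_{j\ge1}(C4^j)^{\kappa^{-j}}.$$
The right side is bounded in terms of $\kappa$ alone, and $\operatorname{diam}(\Theta_1)\le2R_1$. ∎

### B.4 Proof of Theorem 2

Rescale so that $G=1$ and $\Theta$ is the unit ball. Halving the errors changes $\rho_\nu$ by at most a factor of two, so assume $\nu$ is supported on $[0,1]$. In this proof, $\sigma$ and $T$ are computed from $\nu$.

Let features and labels both range over the convex $1$-Lipschitz functions on $\mathbb R^p$. Take $f(x)=x$ and $\ell_\theta(x,y)=y(\theta)$. Then $s(x,y)$ is the Lipschitz constant of $y-x$.

Coverage extends to nonunique minimizers. Indeed, if $\theta$ is a minimizer under $Q$, mix in the label $\|\cdot-\theta\|$ with probability $\epsilon$. This makes $\theta$ the unique minimizer. Letting $\epsilon\to0$ gives $\Pr_Q(\theta\in\mathcal C)\ge1-\alpha$.

Put $t_0=\log(1/\alpha)$, so that $t\le2t_0$ and $t_0\ge4\log2$. Suppose $\theta$ is a minimizer under $Q$, and the laws of the full data satisfy $\mathrm{KL}(\Pr_P\|\Pr_Q)\le t_0/4$. Data processing gives $t_0\Pr_P(\theta\notin\mathcal C)\le t_0/4+\log2$. Hence
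$$\Pr\nolimits_P(\theta\in\mathcal C)\ge1/2.\tag{10}$$

It suffices to prove the bound separately for each of the five terms of $\rho_\nu$, truncated at one. Let $e_1$ be a unit vector.

*The term $t/n$.* Put $q=\min\{1/2,t_0/(8n)\}$. Under $P$, let $X=Y=q\langle e_1,\cdot\rangle$, so $s=0$. Under $Q$, keep $X$ and replace $Y$ by $-\langle e_1,\cdot\rangle$ with probability $q$. The risk under $Q$ is $-q^2\langle e_1,\cdot\rangle$, which is minimized at $e_1$. The divergence is $-n\log(1-q)\le t_0/4$. So (10) applies to $e_1$, whose excess risk under $P$ is $2q$.

*The term $\sigma\sqrt{t/n}$.* If $\sigma<\frac12\sqrt{t_0/n}$, the previous case suffices. Otherwise put $\lambda=\sqrt{t_0/n}/(2\sigma)\le1$. Let $X=0$ and $Y=S\zeta\langle e_1,\cdot\rangle$, where $S\sim\nu$ and $\zeta\in\{\pm1\}$. Take $\mathbb E[\zeta\mid S]=\lambda S$ under $P$ and $\mathbb E[\zeta\mid S]=0$ under $Q$.

The $\chi^2$ divergence of one pair $(S,\zeta)$ is $\lambda^2\sigma^2$, so the total KL divergence is at most $t_0/4$. The point $e_1$ is a minimizer under $Q$. Its excess risk under $P$ is $2\lambda\sigma^2=\sigma\sqrt{t_0/n}$. Apply (10).

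*The term $T(p/n)$.* If $p<23$, then $T(p/n)\le23/n$ and the first case suffices. Assume $p\ge23$.

Let $W$ be a maximal set of unit vectors with pairwise inner products at most $1/2$. The caps $\{\theta:\langle\omega,\theta\rangle\ge1/2\}$, $\omega\in W$, cover the sphere. Each has normalized measure at most $e^{-p/8}$ [21, Lemma 2.2], so $|W|\ge e^{p/8}$. Following [17], for $\xi\in\{0,1\}^W$ define
$$\psi_\xi(\theta)=\max_{\omega\in W}\xi_\omega\big(\langle\omega,\theta\rangle-\tfrac12\big)_+.\tag{11}$$
This function is nonnegative, convex and $1$-Lipschitz, with $\psi_\xi(\omega)=\xi_\omega/2$.

Put $q=\min\{1,p/(16n)\}$. Let $A$ be uniform on $(0,1)$, and let $s^\downarrow$ be the decreasing quantile function of $\nu$. Set
$$X=0,\qquad Y=s^\downarrow(A)\,\mathbb 1\{A\le q\}\,\psi_\xi.$$
Under $P$, the coordinates of $\xi$ are independent fair bits, independent of $A$. Under $Q_\omega$, the bit $\xi_\omega$ is instead zero. Then $s(Z)\le s^\downarrow(A)\sim\nu$. The point $\omega$ is a minimizer under $Q_\omega$. Under $P$, its excess risk is $T(q)/4\ge T(p/n)/64$.

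Reveal all the $A_i$, together with the bit vectors of the $J\sim\mathrm{Bin}(n,q)$ observations having $A_i\le q$. These determine the data. The likelihood ratio of the uniform mixture of the $\Pr_{Q_\omega}$ to $\Pr_P$ is $2^J/|W|$ times the number of $\omega$ whose revealed bits all vanish. Given the $A_i$, this ratio has mean one and variance at most $2^J/|W|$. Thus
$$\chi^2\le(1+q)^n/|W|\le e^{-p/16}.$$
The total variation distance is then at most $\frac12e^{-p/32}\le\frac14$. Under every $Q_\omega$, the set $\mathcal C$ meets $W$ with probability at least $1-\alpha$. Under $P$, it therefore does so with probability at least $3/4-\alpha\ge1/2$.

*The terms $\sqrt{t/N}$ and $p/N$.* Repeat the last two constructions with $\nu$ replaced by the point mass at one and with $X=Y$. Now $s=0$, and the data consist of $n+N\le2N$ independent labels. The same calculations apply with $n+N$ in place of $n$. The excluded cases, $t_0>4(n+N)$ and $p<23$, are covered by the term $t/n$. ∎

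### B.5 Proof of Corollary 1

For a finite convex expectation, $\partial L(\theta^*)$ consists of the means of measurable selections from $\partial\ell_{\theta^*}(Z)$ (Strassen's theorem). Choose a selection $g^*$ with mean zero. Since $\mathbb E\|P_0g^*\|\le G/\sqrt{n_0}$, the bounded-differences inequality gives $\|P_0g^*\|\le\lambda$ with probability at least $1-e^{-t}$. On this event $\theta^*\in\mathcal S$, by convexity.

On the ball of radius $R$ about $\theta^*$, the function $\ell_\theta-\ell_{\theta^*}-\langle g^*,\theta-\theta^*\rangle$ lies in $[0,2GR]$ and is $2G$-Lipschitz. Its mean is $L(\theta)-L(\theta^*)$. Apply Lemma A.1 after rescaling. Outside a further event of probability $e^{-t}$, every $\theta$ on the boundary of the ball satisfies
$$P_0(\ell_\theta-\ell_{\theta^*})\ge\tfrac12\mu R^\kappa-CGR(p+t)/n_0-\lambda R>\lambda R.$$
By convexity, $P_0(\ell_\theta-\ell_{\theta^*})>\lambda\|\theta-\theta^*\|$ outside the ball as well. So the closed set $\mathcal S$ lies in the ball. Both claims now follow from Theorem 1, conditionally on the reserved points. ∎

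## C Comparison to baseline procedures

Here $P_n$ and $\widetilde P_N$ average over the full labeled and unlabeled samples.

### C.1 Comparison to the rectified gradient

The set in [1, Theorem 1] contains every zero of $\widetilde P_Ng^f_\theta+P_n(g_\theta-g^f_\theta)$, provided its two component confidence sets contain their sample means.

**Proposition C.1.** *There is a nondegenerate problem with $p=2$ and $L(\theta)=\|\theta\|^2/2$ in which, for all $n$ and $N$, this rectified gradient almost surely vanishes somewhere on the unit circle. For fixed $\alpha$, Algorithm 2 on the unit disk has diameter $O(n^{-1/2})$ with probability at least $1-\alpha$.*

*Proof.* The example is in the spirit of [18]. Put
$$\omega_k=(\cos\tfrac1k,\sin\tfrac1k),\qquad m_k=\sup_{j\ne k}\langle\omega_j,\omega_k\rangle<1,\qquad c_k=(1+m_k)/2.$$
Let $X=(\xi_k)_{k\ge1}$ consist of independent fair bits. Take $Y=0$, $f=1$ and, for $y\in\{0,1\}$,
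$$\ell_\theta(x,y)=\tfrac12\|\theta\|^2+y\sup_k\xi_k(\langle\omega_k,\theta\rangle-c_k)_+.$$

For $j\ne k$ we have $\langle\omega_j,\omega_k\rangle-c_j\le-(1-m_k)/2$. Only the $k$-th term can therefore be nonzero near $\omega_k$. The loss is differentiable there, and the rectified gradient equals $(1+\widetilde P_N\xi_k-P_n\xi_k)\omega_k$. Almost surely, some $k$ has all labeled bits equal to one and all unlabeled bits equal to zero. The rectified gradient vanishes at that $\omega_k$.

The last claim is Theorem 1 with $U$ the open disk of radius two, $G=3$, $\kappa=2$ and $\mu=1/2$. ∎

### C.2 Comparison to power tuning

PPI++ minimizes $L_\lambda(\theta)=P_n\ell_\theta+\lambda(\widetilde P_N-P_n)\ell^f_\theta$ for a tuned scalar $\lambda$. The next result applies to every set containing such a minimizer. This includes Wald sets and nonempty sublevel sets of $L_\lambda$.

**Proposition C.2.** *There are problems with $p=\lceil\sqrt n\rceil+1$, $N=n^2$ and $G,D\le3$ for which $\rho=O(n^{-3/4})$ at fixed $\alpha$, and the following holds for large $n$. With probability at least $0.98$, for all $\lambda\in\mathbb R$ simultaneously, every minimizer of $L_\lambda$ has excess risk at least $n^{-1/2}/200$.*

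*Proof.* Write $\theta=(\theta_0,\theta')$, with $|\theta_0|\le1$ and $\theta'$ in the unit ball of $\mathbb R^{p-1}$. Take $W$ and $\psi_\xi$ from (11) in dimension $p-1$. Let $X=(\zeta,\xi)$ consist of a fair sign and fair bits, all independent. Set $Y=0$, $f=1$, $a=n^{-1/2}/100$ and, for $y\in\{0,1\}$,
$$\ell_\theta(x,y)=\zeta\theta_0+a(|\theta_0|+\|\theta'\|)+y\,n^{-1/4}\psi_\xi(\theta').$$
Then $L(\theta)=a(|\theta_0|+\|\theta'\|)$. Since $s\le n^{-1/4}$, we get $\rho=O(n^{-3/4})$.

The objective separates:
$$L_\lambda=\Big[\big((1-\lambda)P_n\zeta+\lambda\widetilde P_N\zeta\big)\theta_0+a|\theta_0|\Big]+\Big[a\|\theta'\|+\lambda n^{-1/4}(\widetilde P_N-P_n)\psi_\xi(\theta')\Big].$$

Consider $\lambda\le1/2$. By the central limit theorem, the probability that $|P_n\zeta|-|\widetilde P_N\zeta|>2a$ tends to $\Pr(|\mathcal N(0,1)|>0.02)>0.98$. On this event, since $|\lambda|\le1-\lambda$, the linear coefficient of $\theta_0$ exceeds $a$ in absolute value. Every minimizer then has $|\theta_0|=1$.

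Consider $\lambda\ge1/2$. For $\omega\in W$, let $E_\omega$ be the event that $P_n\xi_\omega\ge\frac12+\frac18n^{-1/4}$ and $\widetilde P_N\xi_\omega\le\frac12$. The method-of-types bound
$$\Pr\big(\mathrm{Bin}(n,\tfrac12)=k\big)\ge e^{-4n(k/n-1/2)^2}/(n+1)$$
gives $\Pr(E_\omega)\ge ce^{-\sqrt n/16}/n$. These events are independent, and $|W|\ge e^{\sqrt n/8}$. So one of them occurs with probability tending to one.

At the corresponding $\omega$, the second bracket is at most $a-n^{-1/2}/32<0$. That bracket is nonnegative when $\|\theta'\|\le1/2$. Every minimizer therefore has $\|\theta'\|>1/2$.

In both cases the excess risk is at least $a/2$. ∎

## D Cases where other methods are preferable

The constants here are conservative. For regular problems of small dimension, asymptotic intervals such as those of [2–4] should be much narrower. The quantity $\sigma$ is also uncentered, so systematically biased predictions should first be recalibrated on separate data.

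Theorem 2 is a worst-case statement over losses and distributions with a given error law, and particular losses can admit smaller sets. It concerns excess risk; we do not claim that the dimension terms in the diameter bound are optimal under growth. Finally, the inequality in (3) can be checked at a given $\theta$ by solving convex programs, but we give no efficient algorithm for computing the whole set.
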